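# Efficient Nonparametric Regression on a Unit-Root Regressor Without Cointegration or Instruments

Claude

*Autonomous unpublished manuscript*

---

We study nonparametric regression on a scalar unit-root regressor when the error may be both integrated and endogenous. The increments of the regressor form a short-memory linear process with continuously distributed shocks. A difference of the error, of known order, is an arbitrary time-invariant function of past, present, and future shocks. We prove that a continuous regression function is identified up to an affine function, and no further. Under moment, near-epoch dependence, and smoothness conditions, a prewhitened local polynomial estimator recovers the identified part at the rate available with independent exogenous errors. Its limit distribution is normal, with variance proportional to the two-sided interpolation error of the disturbance. For Gaussian systems in which this interpolation error is positive, the estimator attains a local asymptotic minimax bound.

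KEY WORDS: Endogeneity; Identification; Local time; Prewhitening; Spurious regression.

---

## 1. INTRODUCTION

Let two observed series be related by

$$Y_t=m(X_t)+u_t,\qquad t=1,\dots,T, \tag{1}$$

where $m$ is unknown and $X_t$ has a unit root. We assume neither that $u_t$ is stationary nor that it is unrelated to the regressor, and no instrument is available. In the leading example, $X_t$ and $u_t$ are correlated random walks. This happens whenever a persistent determinant of $Y_t$ that moves with $X_t$ has been left out of the equation. We ask what the data then reveal about $m$, and how precisely.

For stationary series with exogenous errors, Xiao, Linton, Carroll, and Mammen (2003) showed that autocorrelation can be exploited. If $a(L)u_t=\varepsilon_t$ is white noise, their prewhitening of $Y_t$ lowers the variance factor of a local polynomial estimator from $\operatorname{var}(u_t)$ to $\sigma_\varepsilon^2$. They anticipated that combining all lags would give $\sigma_\varepsilon^2/\sum_ja_j^2$, and that this is a lower bound for such methods. The formula remains meaningful when $a(L)$ has unit roots. Linton and Mammen (2008) allowed a unit root in the error, with a stationary regressor. Linton and Wang (2016) allowed one in the regressor, with a stationary error.

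When both series are integrated, (1) is a spurious regression in the sense of Granger and Newbold (1974), and Phillips (2009) showed that kernel regression breaks down. Positive results exist for linear models under exogeneity conditions (Choi, Hu, and Ogaki 2008) and for coefficients that vary with a stationary covariate (Sun, Hsiao, and Li 2011). The nonparametric theory for integrated regressors rests on cointegration, that is, on a stationary $u_t$ (Karlsen, Myklebust, and Tjøstheim 2007). Within that theory, Wang and Phillips (2009b, 2016) found that endogeneity does no harm. To our knowledge, neither identification nor estimation has been established for (1) with an error that is integrated and endogenous.

We establish three results, under the assumptions of Section 3.

1. Without cointegration and exogeneity, exactly two numbers are lost: the intercept and the slope. Convexity, asymmetry, and differences between marginal effects remain identified. This needs no moment condition and no rate of dependence for the error.
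2. With $q$ derivatives and weak dependence of the differenced error, the identified part can be estimated at rate $T^{-q/(4q+2)}$, the rate for independent exogenous errors. One confidence interval is valid whether or not the series cointegrate.
3. The variance factor is the error in interpolating $u_t$ from the other disturbances and the increments of the regressor. For exogenous autoregressive errors it equals $\sigma_\varepsilon^2/\sum_ja_j^2$, with unit roots allowed. For Gaussian systems it is a lower bound for all estimators.

Xiao et al. (2003) noted, as an obstacle, that a nonlinear $m$ does not commute with a linear filter. Here that fact is the source of identification. After differencing, an affine function of $X_t$ depends on the increments only, so it can be confused with the error. Any other function still depends on the level.

Several ingredients are borrowed. The asymptotic independence of level and increments underlies Wang and Phillips (2009b) and Kasparis and Phillips (2012). Conditioning on increments is a control function argument in the spirit of Newey, Powell, and Vella (1999). The use of their leads and lags follows Saikkonen (1991), and the interpolation formula is due to Kolmogorov (1941). Our final smoothing step is a two-sided form of that of Xiao et al. (2003).

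Section 2 treats identification and defines the estimator. Section 3 gives the assumptions and the limit theory, and Section 4 the lower bound. Section 5 evaluates the variance in examples, and Section 6 concludes. The Appendix contains the proofs.

## 2. ESTIMATION METHOD

### 2.1 Motivation, Identification, and an Infeasible Transformation

Fix $k\ge1$, an upper bound on the order of integration of the error. Put $v_t=\Delta X_t$, $e_t=\Delta^ku_t$, and $c_j=(-1)^j\binom kj$. For $y=(y_0,\dots,y_k)$ write

$$\nabla g(y)=\sum_{j=0}^kc_jg(y_j),$$

and let $y+a$ denote addition of the scalar $a$ to every coordinate. Split the path segment $\mathbf x_t=(X_t,\dots,X_{t-k})$ into its level $X_t$ and its shape $\mathbf s_t=\mathbf x_t-X_t$. Differencing (1) gives

$$\Delta^kY_t=\nabla m(\mathbf s_t+X_t)+e_t. \tag{2}$$

The error $e_t$ may depend on the shape in any way. The regressor, however, keeps returning to every level, and in the long run the pair $(\mathbf s_t,e_t)$ has the same distribution at all levels. Comparing segments of equal shape at different levels therefore removes the endogeneity.

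*Theorem 1.* Consider two models (1) that satisfy assumptions 1 and 2 of Section 3, with continuous regression functions $m$ and $m^\dagger$. If they generate the same law of $\{X_t,Y_t\}_{t\ge1}$, then $m-m^\dagger$ is affine. Conversely, any affine function can be moved from $m$ into the error without changing the data or violating these assumptions.

Let $\Pi g$ be the affine function closest to $g$ in $L^2[0,1]$. Our target is

$$m_0=m-\Pi m.$$

The choice of $[0,1]$ is only a normalization.

To estimate $m_0$ precisely, we want to remove from $Y_t$ as much of $u_t$ as the neighboring observations allow. For $\tau\ge k$, let $W_t$ be the vector with entries

$$1,\qquad e_{t+j}\ \ (k-\tau\le j\le\tau),\qquad v_{t+j}\ \ (-\tau<j\le\tau).$$

Let $\mathbf c$ have entry $c_j$ in the position of $e_{t+j}$ for $0\le j\le k$, and zeros elsewhere. When $\alpha'W_t$ is written in terms of the levels of $u$, the coefficient of $u_t$ is $\alpha'\mathbf c$. So if $\alpha'\mathbf c=1$, then $m(X_t)+\alpha'W_t$ is $Y_t$ minus an interpolant of $u_t$. The smallest error variance obtainable in this way is

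$$\sigma_*^2=\inf_\tau\ \inf_{\alpha'\mathbf c=1}E(\alpha'W_t)^2. \tag{3}$$

This number is unchanged when an affine function of $X_t$ is added to $u_t$. It is also unchanged when $k$ is larger than necessary (Lemma A.7).

There is a spectral formula for (3). Project $e_t$ linearly on a constant and on the whole sequence $\{v_j\}$. Let $f$ be the spectral density of the residual, scaled so that white noise has $f$ equal to its variance. Then (3) minimizes a norm in $L^2(f)$ under one linear constraint, and the Cauchy–Schwarz inequality gives

$$\frac1{\sigma_*^2}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|1-e^{i\lambda}|^{2k}}{f(\lambda)}\,d\lambda. \tag{4}$$

### 2.2 The Estimator

Set

$$n=\sqrt T,\quad \tau=\lceil\log T\rceil,\quad R=\tau^3,\quad I=[-R,R],\quad h_0=1/\lceil n^{1/4}\rceil.$$

Unless stated otherwise, sums over $t$ run over $n\le t\le T-\tau$. Let $\omega$ be the indicator of $[0,1]$. The number of visits $N=\sum_t\omega(X_t)$ is the effective sample size.

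Divide $I$ into cells of length $h_0$. Let $\mathcal G$ be the space of functions on $I$ that are affine on each cell and orthogonal in $L^2(I)$ to all globally affine functions. Let $\chi(y)$ indicate that every coordinate of $y$ lies in $I$, and define

$$w_g(y)=\frac{\chi(y)}{2R}\int\chi(y+a)\{\nabla g(y)-\nabla g(y+a)\}\,da. \tag{5}$$

This weight compares a segment with its vertical translates. By antisymmetry,

$$\int w_g(y+a)\,da=0\qquad\text{for every }y. \tag{6}$$

Because of (6), $w_g(\mathbf x_t)$ serves as an instrument in (2), although it is built from the regressor alone. The procedure has three steps.

1. Find $\widehat g\in\mathcal G$ such that
$$\sum_tw_g(\mathbf x_t)\{\Delta^kY_t-\nabla\widehat g(\mathbf x_t)\}=0\qquad\text{for all }g\in\mathcal G.$$
Put $\widehat m=\widehat g-\Pi\widehat g$, and $\widehat u_t=Y_t-\widehat m(X_t)$ whenever $X_t\in I$.

2. Let the trimming weight $\pi_t$ be the function of $\max_{|j|\le\tau}|X_{t+j}-X_t|$ that equals 1 below $R/4$, equals 0 above $R/2$, and is linear in between. Form $\widehat W_t$ from $W_t$ by replacing $u$ with $\widehat u$. Let $\widehat w$ and $\widehat\Gamma$ be the averages of $\widehat W_t$ and $\widehat W_t\widehat W_t'$ with weights $\pi_t\omega(X_t)$. Compute
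$$\widehat\alpha=\arg\min_{\alpha'\mathbf c=1}\{\alpha'\widehat\Gamma\alpha+|\alpha|^2/\tau\},\qquad \widehat\sigma^2=\widehat\alpha'\widehat\Gamma\widehat\alpha.$$

3. Construct
$$\widehat Y_t=\widehat m(X_t)+\widehat\alpha'(\widehat W_t-\widehat w).$$
Put $z_t=(X_t-x)/h$. Regress $\widehat Y_t$ on $\mathbf z_t=(1,z_t,\dots,z_t^p)'$ with weights $\pi_tK(z_t)$. The intercept is the estimator $\widetilde m(x)$.

The estimator is set to zero if one of these operations is undefined. The probability of that event tends to 0.

## 3. MAIN RESULT

Let $\{\xi_t\}_{t\in\mathbb Z}$ be iid random vectors. By a *shift* we mean a process $Z_t=F(\dots,\xi_{t-1},\xi_t,\xi_{t+1},\dots)$, where $F$ is measurable and does not depend on $t$. Write $Z_t^{[\ell]}=E(Z_t\mid\xi_{t-\ell},\dots,\xi_{t+\ell})$. Our assumptions are the following.

1. $X_0=0$ and $v_t=\sum_{j\ge0}\psi_j'\xi_{t-j}$, where $|\psi_j|$ decays geometrically. The vector $\xi_t$ has mean 0, finite fourth moments, and a continuous positive density. The scalars $\psi_0'\xi_t$ and $\eta_t=(\sum_j\psi_j)'\xi_t$ have bounded densities.
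2. The process $e_t=\Delta^ku_t$ is a shift.
3. $\|e_t\|_4\le C$, and $\|e_t-e_t^{[\ell]}\|_4\le C\ell^{-1/2}$ for all $\ell\ge1$.
4. The function $m$ has $q=p+1\ge2$ continuous derivatives, and $|m^{(j)}(y)|\le C(1+|y|)^C$ for $0\le j\le q$.
5. The kernel $K$ is a Lipschitz probability density supported on $[-1,1]$. For some $\gamma>0$, $T^{\gamma-1/2}\le h\le CT^{-1/(4q+2)}$.

The vector $\xi_t$ may contain shocks that drive only the error. Assumptions 2 and 3 permit nonlinear dependence on the regressor's shocks, conditional heteroscedasticity, feedback in both directions, and polynomial trends of degree at most $k$. With $k=1$, they cover AR(1) errors with any coefficient $a\in[0,1]$. A single constant $C$ serves for this whole range, because $(1-a)^{1/2}a^\ell\le\ell^{-1/2}$. They also cover fractional errors of any order in $[0,k]$, for which the $j$th moving average coefficient of $e_t$ is $O(1/j)$.

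Two restrictions are essential. First, the regressor must be nonstationary. If $X_t$ were itself a shift, all of $m(X_t)$ could be absorbed into the error.

Second, assumption 2 cannot be replaced by stationarity and mixing. Take a Gaussian random walk $X_t$ and an independent uniform phase $U$, and let $m=0$ and $u_t=\cos(X_t+U)$. Then $(v_t,u_t)$ is stationary and geometrically mixing. Yet the same data arise from the regression function $\cos(\cdot+U)$ with no error at all.

Let $\mathbf z=(1,z,\dots,z^p)'$ and $\mathbf M=\int\mathbf z\mathbf z'K(z)\,dz$. Let $K^*(z)$, the equivalent kernel, be the first entry of $\mathbf M^{-1}\mathbf zK(z)$. For fixed $m$, Taylor's theorem gives

$$\overline m(x):=\int K^*(z)m_0(x+hz)\,dz=m_0(x)+\frac{h^qm^{(q)}(x)}{q!}\int z^qK^*(z)\,dz+o(h^q). \tag{7}$$

*Theorem 2.* Let assumptions 1–5 hold, and fix $x\in\mathbb R$.

(a) The ratio $N/\sqrt T$ converges in distribution to a positive random variable, $\widehat\sigma^2\to\sigma_*^2$ in probability, and

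$$\sqrt{Nh}\,\{\widetilde m(x)-\overline m(x)\}\Rightarrow \mathcal N\Big(0,\ \sigma_*^2\int K^{*2}\Big).$$

This remains true if $m$ depends on $T$, with the constant in assumption 4 fixed.

(b) Let the shift $e_t$ also depend on $T$, with the constant in assumption 3 fixed and $\sigma_*$ bounded away from 0. Then

$$\sqrt{Nh}\,\{\widetilde m(x)-\overline m(x)\}/\widehat\sigma\Rightarrow\mathcal N\Big(0,\int K^{*2}\Big).$$

The bias in (7) is the usual smoothing bias, and endogeneity adds nothing to it. With $h\asymp T^{-1/(4q+2)}$, the estimation error is $O_p(T^{-q/(4q+2)})$.

If $h=o(T^{-1/(4q+2)})$, then

$$\widetilde m(x)\pm 1.96\,\widehat\sigma\Big(\int K^{*2}\big/(Nh)\Big)^{1/2}$$

is an asymptotic 95% interval for $m_0(x)$. Its coverage is uniform over the models in part (b). These include autoregressive errors whose root approaches 1 at any speed, so no preliminary test for cointegration is needed.

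When the series are known to cointegrate, the affine part can be restored at no first-order cost.

*Corollary 1.* In addition to assumptions 1–5, let $u_t$ itself be a mean-zero shift that satisfies the bounds in assumption 3. Let $\widehat A$ be the least squares line fitted to the observations with $X_t\in[0,1]$. Then Theorem 2(a) holds for $\widetilde m+\widehat A$, with $m$ in place of $m_0$ in (7).

## 4. EFFICIENT ESTIMATION

We now compare $\widetilde m$ with all other estimators, including those that know the joint law of the regressor and the error. Variance can always be traded for bias, so we hold the bias fixed by taking $\overline m(x)$ as the estimand.

Let $h=T^{-1/(4q+2)}$. For an infinitely differentiable, compactly supported $g$ with $\int g=0$, consider the alternatives

$$m^\theta(y)=m(y)+\theta(nh)^{-1/2}g\{(y-x)/h\}.$$

Since $(nh)^{-1/2}=h^q$, they satisfy assumption 4 with a fixed constant when $\theta$ is bounded. Let $m_0^\theta$ and $\overline m^{\,\theta}$ be the corresponding targets.

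*Theorem 3.* Let assumptions 1–5 hold, with $\xi_t$ Gaussian and $\sigma_*>0$. Suppose that, for some $0\le k_0\le k$, the process $\Delta^{k_0}u_t$ is a shift that is affine in $\{\xi_j\}$, and that the $k_0$ initial values $u_{1-k_0},\dots,u_0$ are nonrandom.

(a) Let $\mathcal C(z)\ge0$ be a bounded, continuous, nondecreasing function of $|z|$, and let $Z$ be standard normal. Every estimator $\check m$ satisfies

$$\sup_{g,A}\ \liminf_{T\to\infty}\ \sup_{|\theta|\le A}E_\theta\,\mathcal C\Big(\sqrt{Nh}\,\{\check m-\overline m^{\,\theta}(x)\}\Big)\ \ge\ E\,\mathcal C\Big(\sigma_*\big(\textstyle\int K^{*2}\big)^{1/2}Z\Big).$$

Equality holds for $\check m=\widetilde m(x)$.

(b) For some $g$ and $A$, no estimator of $m_0^\theta(x)$ has error $o_p(T^{-q/(4q+2)})$ uniformly over $|\theta|\le A$.

Suppose that $a(L)u_t=\varepsilon_t$ is Gaussian white noise independent of the regressor. Then (4) and Parseval's identity give $\sigma_*^2=\sigma_\varepsilon^2/\sum_ja_j^2$. The expression that Xiao et al. (2003) proposed for stationary regressors is thus the exact bound for a unit-root regressor, even when $a(1)=0$.

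## 5. NUMERICAL ILLUSTRATION

Let $(v_t,\varepsilon_t)$ be iid with correlation $\varrho$ and $\sigma_\varepsilon=1$, and let $a(L)u_t=\varepsilon_t$. Formula (4) gives

$$\sigma_*^2=(1-\varrho^2)\Big/\sum_ja_j^2.$$

Table 1 evaluates this expression. The entries are asymptotic values, not simulation results. For stationary errors, $\operatorname{var}(u_t)$ is the variance factor of the conventional local polynomial estimator.

*Table 1. Asymptotic Variance Factors*

| $a(L)$ | $\operatorname{var}(u_t)$ | $\sigma_*^2$ at $\varrho=0$ | $\sigma_*^2$ at $\varrho=.7$ |
|---|---|---|---|
| $1$ | 1 | 1 | .510 |
| $1-.9L$ | 5.263 | .552 | .282 |
| $(1-L)^{1/2}$ | diverges | .785 | .401 |
| $1-L$ | diverges | .500 | .255 |
| $(1-L)^2$ | diverges | .167 | .085 |

For $a(L)=(1-L)^k$, the factor is $(1-\varrho^2)/\binom{2k}k$. At a given innovation variance, both integration and endogeneity make the nonlinear part of $m$ easier to estimate in these examples.

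## 6. CONCLUSIONS

In the model studied here, cointegration is needed only for the affine part of the regression function. The rest is identified without it, and can be estimated at the usual rate, with full efficiency in Gaussian systems.

Our results concern a scalar regressor with an exact unit root and no drift. For non-Gaussian errors, nonlinear interpolation may improve on $\sigma_*^2$. The tuning constants of Section 2.2 were chosen to keep the proofs simple, and we have not studied their finite-sample performance.

## APPENDIX: PROOFS OF THEOREMS

The letters $C$ and $c$ denote positive constants, and $T$ is large. We write $\widetilde O(a_T)$ for $O_p(a_T\log^CT)$, or for the ordinary bound when the quantity is nonrandom. The Euclidean norm of a vector or matrix is $|\cdot|$, and the norm of $L^2(I)$ is $\|\cdot\|_I$. Put $\mathcal F_t=\sigma(\xi_j:j\le t)$ and $\ell_0=\lceil\log^4T\rceil$.

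### Preliminary Results

This subsection uses only assumption 1. With $b_t=-\sum_{j\ge0}(\sum_{i>j}\psi_i)'\xi_{t-j}$, we have

$$X_t=-b_0+\sum_{j=1}^t\eta_j+b_t.$$

Let $b_t^\circ$ be $b_t$ truncated at lag $\lceil\log^2T\rceil$. Define $X_t^\circ$ by putting $b_t^\circ$ in place of the last term. For $j\ge1$, each of $X_{t+j}-X_t$ and $X^\circ_{t+j}-X^\circ_t$ is the sum of $\psi_0'\xi_{t+j}$ and an independent variable. Their densities are therefore uniformly bounded, as is that of $X_t$.

Count the two half-lines outside $I$ as cells. The norm $\|X_t-X_t^\circ\|_2$ is smaller than every power of $T$. Hence, with probability tending to 1, for all $1\le t\le T$ the points $X_t$ and $X_t^\circ$ share a cell and differ by less than any fixed power of $T$.

Let $\mathbf X_t=(X_{t+j})_{|j|\le\tau}$ and $\mathbf S_t=\mathbf X_t-X_t$. Call a vector-valued function $f$ of $y=(y_j)_{|j|\le\tau}$ *regular* if it has the following three properties:

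- It vanishes when $y_0\notin I$.
- It is bounded by $T^C$.
- It is $T^C$-Lipschitz on each product of cells.

For such an $f$ and a vector-valued shift $Z_t$, define

$$\|f\|_*^2=\sup_y\int|f(y+a)|^2da,\qquad \mu(f,Z)=E\int f(\mathbf S_t+a)\otimes Z_t\,da.$$

Regularity gives $\int|f(\mathbf S_t+a)-f(\mathbf S_t^\circ+a)|\,da\le T^C|\mathbf S_t-\mathbf S_t^\circ|$. So replacing $X$ by $X^\circ$ changes both $\mu(f,Z)$ and $\sum_tf(\mathbf X_t)\otimes Z_t$ by $O_p(\|Z_t\|_2T^{-A})$, for every $A$. We make this replacement freely.

For $\ell\ge\ell_0$, call a random function $\Psi_t(a)=\Psi(a;\xi_{t-\ell},\dots,\xi_{t+\ell})$ *$\ell$-local*. Call it *centered* if $E\int\Psi_t(a)\,da=0$. Put $\Psi_t^\circ=\Psi_t(X_t^\circ)$ and $U_t=\sum_{j=t-\ell}^t\eta_j+b_t^\circ$, so that $\|U_t\|_2\le C\sqrt\ell$. Define

$$V_j=E\int|\Psi_t(a)|\,|\Psi_{t+j}(a+X^\circ_{t+j}-X^\circ_t)|\,da,$$

$$\vartheta_j=E\int|\Psi_t(a)|\min\{j^{-1/2},(1+|a|+|U_t|)/j\}\,da.$$

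*Lemma A.1.* Let $\ell\ge\ell_0$, and let $\Psi$ be $\ell$-local and centered.

(a) If $t\ge4\ell$ and $G(a)\ge0$ is a function of $a$ and $(\xi_j)_{j\ge t-\ell}$, then $EG(X_t^\circ)\le Ct^{-1/2}E\int G(a)\,da$.

(b) If $3\ell\le j\le t$, then $|E(\Psi_t^\circ\mid\mathcal F_{t-j})|\le C\vartheta_j$.

(c) For every set of integers $\mathcal T\subset[4\ell,T]$,

$$\sum_{t,t'\in\mathcal T}|E\langle\Psi_t^\circ,\Psi_{t'}^\circ\rangle|\le C\sum_{t\in\mathcal T}t^{-1/2}\Big\{\sum_{j=0}^{4\ell}V_j+E\!\int|\Psi_t(a)|\,da\sum_{j=1}^T\vartheta_j\Big\}. \tag{A.1}$$

If $\Psi$ vanishes outside $I$, the right side is $\widetilde O(n\ell\,E\int|\Psi_t|^2)$.

*Proof of Lemma A.1.* The characteristic function of $\eta_t$ is square integrable. Its modulus is at most $e^{-c\lambda^2}$ for $|\lambda|\le1$ and is bounded away from 1 elsewhere. By Fourier inversion, the density $p_j$ of $\eta_1+\dots+\eta_j$ satisfies, for $j\ge2$,

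$$p_j\le Cj^{-1/2},\qquad|p_j(y)-p_j(y')|\le C(1+|y-y'|)/j.$$

For (a), the summand $\eta_1+\dots+\eta_{t-\ell-1}$ of $X_t^\circ$ is independent of $G$ and of the remaining summands jointly. Integrate it out.

For (b), put $y=-b_0+\sum_{i=1}^{t-j}\eta_i$. Because $\Psi$ is centered, the conditional expectation equals

$$E\int\Psi_t(a)\{p_{j-\ell-1}(a-y-U_t)-p_{j-\ell-1}(-y)\}\,da,$$

with $y$ held fixed. Apply the two density bounds.

For (c), take $t'=t+j$ with $j\ge0$. If $j\le4\ell$, part (a) bounds the term by $Ct^{-1/2}V_j$. Otherwise condition on $\mathcal F_{t+\ell}$, apply (b) to $\Psi_{t'}^\circ$, and apply (a) to $|\Psi_t^\circ|$.

Finally, suppose that $\Psi$ vanishes outside $I$. The Cauchy–Schwarz inequality gives $V_j\le V_0=E\int|\Psi_t|^2$ and $E\int|\Psi_t|\le(2RV_0)^{1/2}$. It also gives $\vartheta_j\le C(RV_0)^{1/2}(R+\sqrt\ell)/j$. These bounds prove the last statement. ∎

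The next lemma is a standard local time limit (see Wang and Phillips 2009a). We include its short proof.

*Lemma A.2.* Let $B_T(s)=n^{-1}\sum_{j=1}^{\lfloor sT\rfloor}\eta_j$. Then $(B_T,N/n)\Rightarrow(B,\mathcal L)$. Here $B$ is a Brownian motion with variance $E\eta_t^2$, and $\mathcal L>0$ is its occupation density at 0 over the time interval $[0,1]$.

*Proof of Lemma A.2.* For $0<\epsilon<1$, put $\omega_\epsilon(a)=\omega\{a/(\epsilon n)\}/(\epsilon n)$. Apply (A.1) to $\Psi=\omega-\omega_\epsilon$ with $\ell=\ell_0$. Here $V_j\le C$ and $\vartheta_j\le C\min(j^{-1/2},\epsilon n/j)$, so

$$\limsup_TE\Big|n^{-1}\sum_t(\omega-\omega_\epsilon)(X_t^\circ)\Big|^2\le C\epsilon\{1+\log(1/\epsilon)\}.$$

By Donsker's theorem, $n^{-1}\sum_t\omega_\epsilon(X_t^\circ)\Rightarrow\epsilon^{-1}\int_0^11\{0\le B(s)\le\epsilon\}\,ds$, jointly with $B_T$. Let $\epsilon\to0$. ∎

*Lemma A.3.* Let $f$ be regular. Let $Z_t$ be a shift with $\|Z_t\|_2\le A$ and $\|Z_t-Z_t^{[\ell]}\|_2\le A\ell^{-1/2}$ for $\ell\ge\ell_0$. All of $f$, $Z$, and $A$ may depend on $T$. Then

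$$N^{-1}\sum_tf(\mathbf X_t)\otimes Z_t=\mu(f,Z)+\widetilde O\{A(1+\|f\|_*)n^{-1/2}\}.$$

*Proof of Lemma A.3.* Replace $X$ by $X^\circ$. Put $\ell_i=2^i\ell_0$, $\zeta_t^0=Z_t^{[\ell_0]}$, and $\zeta_t^i=Z_t^{[\ell_i]}-Z_t^{[\ell_{i-1}]}$ for $i\ge1$. Then

$$Z_t=\sum_{i:\,4\ell_i\le t}\zeta_t^i+\zeta_t^{\rm rem}, \tag{A.2}$$

where $\ell_i\|\zeta_t^i\|_2^2\le C\ell_0A^2$ and $\|\zeta_t^{\rm rem}\|_2\le CAt^{-1/2}$.

To each piece $\zeta$ attach the centered function

$$\Psi_t(a)=f(\mathbf S_t^\circ+a)\otimes\zeta_t-\omega(a)\mu(f,\zeta).$$

It is linear in $\zeta$, and $E\int|\Psi_t|^2\le CR\|f\|_*^2\|\zeta_t\|_2^2$. For $\zeta^i$ it is $\ell_i$-local. By Lemma A.1(c), its sum over $t\ge4\ell_i$ then has $L^2$ norm $\widetilde O(A\|f\|_*\sqrt n)$, uniformly in $i$. There are $O(\log T)$ values of $i$.

For the remainder, Lemma A.1(a) and the Cauchy–Schwarz inequality give $E|\Psi_t^\circ|\le C\sqrt RA\|f\|_*t^{-3/4}$. These terms also sum to $\widetilde O(A\|f\|_*\sqrt n)$. Divide by $N$ and use Lemma A.2. ∎

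### Proof of Theorem 1

Let $f$ be a Lipschitz function on $\mathbb R$ supported in $[-A,A]$. We first show that every bounded shift $Z_t$ satisfies

$$N^{-1}\sum_tf(X_t)Z_t\to EZ_t\int f\qquad\text{in probability}. \tag{A.3}$$

Lemma A.3 proves this for $Z_t^{[\ell]}$ with $\ell$ fixed. It remains to control $D_t=|Z_t-Z_t^{[\ell]}|$, whose mean tends to 0 as $\ell\to\infty$.

We use Hopf's maximal inequality (Krengel 1985, chap. 1). It states that if $\mathcal S$ preserves a $\sigma$-finite measure and $F$ is integrable, then $F$ has a nonnegative integral over the set where some partial sum $\sum_{t=0}^jF\circ\mathcal S^t$ is positive.

Let $\mathcal S$ map $(a,\{\xi_t\})$ to $(a+v_1,\{\xi_{t+1}\})$. It preserves the product of Lebesgue measure and the law of $\{\xi_t\}$. Take $F=1\{|a|\le A+1\}D_0-\epsilon1\{|a|\le1\}$, and consider the event

$$\sum_{t=0}^T1\{|X_t|\le A\}D_t>\epsilon\sum_{t=0}^T1\{|X_t|\le2\}.$$

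On this event the $T$th partial sum is positive for every $|a|\le1$. By Hopf's inequality, the event has probability at most $(A+1)ED_0/\epsilon$. The sum on its right side is $O_p(n)$ by Lemma A.1(a). Letting $\ell\to\infty$ and then $\epsilon\to0$ proves (A.3).

Now let $G$ be continuous with compact support. By (2), $G(X_t,\mathbf s_t,\Delta^kY_t)$ is a continuous, compactly supported function of $(X_t,\mathbf s_t,e_t)$. It can be approximated uniformly by finite sums of products $f(X_t)Z_t$ with a common $A$. Hence, in probability,

$$N^{-1}\sum_tG(X_t,\mathbf s_t,\Delta^kY_t)\to\int EG\{a,\mathbf s_t,\nabla m(\mathbf s_t+a)+e_t\}\,da.$$

The law of the data therefore determines the measure on the right. Under this measure, the smallest conditional median of the third argument given $(a,s)$ is $\nabla m(s+a)$ plus a function of $s$.

The last $k$ coordinates of $\mathbf s_t$ are a full-rank linear image of $(\xi_{t-k+1},\dots,\xi_t)$ plus an independent vector. Consequently,

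$$\text{they have a density that is bounded away from 0 on compact sets.} \tag{A.4}$$

For $g=m-m^\dagger$, it follows that $\nabla g(s+a)$ is almost everywhere a function of $s$ alone. By continuity, $\nabla g(y+a)=\nabla g(y)$ for all $y$ and $a$. Varying $y_0$ shows that $g(y_0+a)-g(y_0)$ does not depend on $y_0$. A continuous function with this property is affine.

The converse holds because $\Delta^kX_t=\Delta^{k-1}v_t$ is a shift. ∎

### Proof of Theorem 2

Lemmas A.4 and A.5 control the preliminary estimator. Lemma A.6 supplies the normal limit. Define

$$\mathcal E(g,g^\dagger)=E\int w_g(\mathbf s_t+a)\nabla g^\dagger(\mathbf s_t+a)\,da.$$

*Lemma A.4.* The form $\mathcal E$ is symmetric, and $0\le\mathcal E(g,g)\le C\|g\|_I^2$. If $g$ is orthogonal in $L^2(I)$ to the affine functions, then $\mathcal E(g,g)\ge cR^{-6}\|g\|_I^2$.

*Proof of Lemma A.4.* Symmetrizing (5) shows that $\mathcal E$ is the symmetric form with

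$$\mathcal E(g,g)=\frac1{4R}E\iint\chi(\mathbf s_t+a)\chi(\mathbf s_t+b)\{\nabla g(\mathbf s_t+a)-\nabla g(\mathbf s_t+b)\}^2da\,db.$$

This gives the first assertion.

Let $J\subset I$ be a closed interval of length 1. Define $Q_J(g)$ by the same double integral, with $\chi$ replaced by the indicator $\chi_J$ of $J^{k+1}$, integrated over $s\in\{0\}\times\mathbb R^k$ with respect to Lebesgue measure. By (A.4), $Q_J(g)\le CR\,\mathcal E(g,g)$. With $l(y)=1-\max_jy_j+\min_jy_j$, we have

$$\tfrac12Q_J(g)=\int_{J^{k+1}}l(y)\{\nabla g(y)\}^2dy-\int\Big\{\int(\chi_J\nabla g)(s+a)\,da\Big\}^2ds. \tag{A.5}$$

We claim that $Q_J(g)$ is at least a constant times the squared $L^2(J)$ distance from $g$ to the affine functions. Note that $Q_J$ is unchanged by adding an affine function to $g$. If the claim fails, there are unit vectors $g_i$, orthogonal to the affine functions, with $Q_J(g_i)\to0$. We may assume that they converge weakly to some $g$.

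Weak lower semicontinuity gives $Q_J(g)=0$. Thus $\sum_jc_jg'(y_j)=0$ on the open cube, in the sense of distributions. Differentiating in $y_0$ gives $g''=0$, and hence $g=0$.

Now evaluate (A.5) at $g_i$. The last term tends to 0 by dominated convergence. The cross products in the first term tend to 0, because a bounded kernel on $J^2$ defines a compact operator. What remains is

$$\sum_jc_j^2\int_Jg_i(y_0)^2\Big\{\int_{J^k}l(y)\,dy_1\cdots dy_k\Big\}dy_0.$$

The expression in braces is continuous and positive on $J$. This contradicts $Q_J(g_i)\to0$ and proves the claim. By translation, the constant is the same for all $J$.

Cover $I$ by unit intervals spaced $1/2$ apart, and put $\epsilon^2=R\,\mathcal E(g,g)$. On each interval, $g$ is within $C\epsilon$ in $L^2$ of an affine function. Consecutive affine functions are within $C\epsilon$ on their overlap, and so within $CR\epsilon$ uniformly on $I$. All of them are therefore within $CR^2\epsilon$ of the first. The $L^2(I)$ distance from $g$ to that function is at most $CR^{5/2}\epsilon$, which proves the lemma. ∎

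*Lemma A.5.* On $I$, the error $r=\widehat m-m_0$ can be written as $r_1+r_2$, where $r_1$ is affine on each cell and

$$\|r_1\|_I=\widetilde O(n^{-3/8}),\qquad\sup|r_1|=\widetilde O(n^{-1/4}),\qquad\sup|r_2|=\widetilde O(n^{-1/2}).$$

Moreover, $\int_I\kappa r_1=\widetilde O(n^{-1/2})$ for every nonrandom vector function $\kappa$ with $\|\kappa\|_I=\widetilde O(1)$.

*Proof of Lemma A.5.* Let the entries of $\phi$ form an orthonormal basis of $\mathcal G$. Then $\dim\mathcal G=\widetilde O(n^{1/4})$ and $\sup|\phi|^2\le Cn^{1/4}$. Projecting $m$ on the cellwise affine functions gives

$$m(y)=\beta_0+\beta_1y+\phi(y)'\theta+\rho(y)\qquad\text{on }I,$$

with $\beta_1=\widetilde O(1)$ and $\sup|\rho|=\widetilde O(h_0^2)=\widetilde O(n^{-1/2})$.

Write $\widehat g=\phi'\widehat\theta$. Step 1 becomes $\widehat{\mathbf G}(\widehat\theta-\theta)=\mathbf U$, where

$$\widehat{\mathbf G}=N^{-1}\sum_tw_\phi(\mathbf x_t)\nabla\phi(\mathbf x_t)',\qquad\mathbf U=N^{-1}\sum_tw_\phi(\mathbf x_t)\{e_t+\beta_1\Delta^kX_t+\nabla\rho(\mathbf x_t)\}.$$

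The functions $w_\phi$, $w_\phi\nabla\phi'$, and $w_\phi\nabla\rho$ are regular. Along each line $\{y+a\}$, $w_g$ is a centered version of $\nabla g$ multiplied by a number in $[0,1]$. Hence $\|w_g\|_*\le C\|g\|_I$.

Let $\mathbf G=\mathcal E(\phi,\phi')$. Lemma A.3 gives $\widehat{\mathbf G}-\mathbf G=\widetilde O(n^{-1/4})$. By Lemma A.4, $\mathbf G^{-1}$ has operator norm $\widetilde O(1)$.

By (6), $\mu(w_g,Z)=0$ for every square integrable shift $Z$, however it depends on the regressor. So for a nonrandom matrix $\Lambda$ with $|\Lambda|\le T^C$, Lemmas A.3 and A.4 yield

$$\Lambda\mathbf U=\mathcal E(\Lambda\phi,\rho)+\widetilde O\{(1+|\Lambda|)n^{-1/2}\}=\widetilde O\{(1+|\Lambda|)n^{-1/2}\}. \tag{A.6}$$

Taking $\Lambda$ to be the identity gives $\mathbf U=\widetilde O(n^{-3/8})$. Therefore

$$\widehat\theta-\theta=\mathbf G^{-1}\mathbf U+\widetilde O(n^{-5/8}).$$

Put $r_1=(1-\Pi)\phi'(\widehat\theta-\theta)$ and $r_2=-(1-\Pi)\rho$. The operator $1-\Pi$ has norm $\widetilde O(1)$ on both $L^2(I)$ and $L^\infty(I)$. Also, $\sup|r_1|\le Ch_0^{-1/2}\|r_1\|_I$. The three displayed bounds follow. For the last assertion, apply (A.6) with $\Lambda=\{\int_I\kappa\,(1-\Pi)\phi'\}\mathbf G^{-1}$. ∎

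*Lemma A.6.* Let $K_1$ be Lipschitz and supported on $[-1,1]$. Let $\varepsilon_t$ be a scalar shift, possibly depending on $T$, with $E\pi_t\varepsilon_t=0$ and $E\pi_t^2\varepsilon_t^2\to\sigma^2$. Suppose that $\|\varepsilon_t\|_4\le C\tau$ and $\|\varepsilon_t-\varepsilon_t^{[\ell]}\|_4\le C\tau\ell^{-1/2}$ for $\ell\ge\ell_0$. Then

$$(Nh)^{-1/2}\sum_tK_1(z_t)\pi_t\varepsilon_t\Rightarrow\mathcal N\Big(0,\sigma^2\int K_1^2\Big).$$

*Proof of Lemma A.6.* Replace $X$ by $X^\circ$ throughout, including in $\pi_t$. For a shift $\zeta$, put

$$\overline\zeta_t=\pi_t\{\zeta_t-E(\pi_t\zeta_t)/E\pi_t\},\qquad\Psi_t(a)=K_1\{(a-x)/h\}\overline\zeta_t.$$

Then $\Psi$ is centered and linear in $\zeta$. Since $E\pi_t\to1$, we have $\|\overline\zeta_t\|_4\le C\|\zeta_t\|_4$. Up to a negligible error, the sum in the lemma is $\sum_t\Psi_t^\circ$ for $\zeta=\varepsilon$.

*Reduction to a local sum.* Suppose that $\Psi$ is $\ell$-local. Then $V_0\le Ch\|\overline\zeta_t\|_2^2$ and $\vartheta_j\le Ch\sqrt\ell\,\|\overline\zeta_t\|_2/j$. For every $j\ge1$, Hölder's inequality gives

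$$V_j\le Ch\,E\big(1\{|X_{t+j}^\circ-X_t^\circ|\le2h\}\,|\overline\zeta_t\overline\zeta_{t+j}|\big)\le Ch^{3/2}\|\overline\zeta_t\|_4^2. \tag{A.7}$$

Hence (A.1) implies

$$\frac1{nh}E\Big(\sum_{t\in\mathcal T}\Psi_t^\circ\Big)^2\le\frac Cn\sum_{t\in\mathcal T}t^{-1/2}\Big\{\|\overline\zeta_t\|_2^2+h^{1/2}\ell\,\|\overline\zeta_t\|_4^2\log T\Big\}. \tag{A.8}$$

Decompose $\varepsilon_t$ as in (A.2), and divide all sums by $\sqrt{nh}$. By (A.8), the pieces with $i\ge1$ have total $L^2$ norm at most $C\tau\ell_0^{-1/2}+\widetilde O(h^{1/4})\to0$. By Hölder's inequality and Lemma A.1(a), the remainder has $L^1$ norm at most

$$C\tau(nh)^{-1/2}\sum_t(ht^{-1/2})^{3/4}t^{-1/2}\to0.$$

We may therefore take $\zeta=\varepsilon^{[\ell_0]}$. For this choice, $\|\overline\zeta_t\|_2\to\sigma$ and $\|\overline\zeta_t\|_4\le C\tau$.

*Martingale approximation.* Cut time into periods of length $H=\tau\ell_0$. In period $i$, keep only the indices $t$ with $(i-1)H+3\ell_0\le t\le iH-\ell_0$. The sum of $t^{-1/2}$ over the discarded indices is $O(n/\tau)$, so they are negligible by (A.8).

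Let $D_i$ be $(nh)^{-1/2}$ times the sum of $\Psi_t^\circ$ over the indices kept in period $i$. Put $P_i=E(D_i\mid\mathcal F_{(i-1)H})$ and $d_i=D_i-P_i$. The $d_i$ are martingale differences with respect to $\mathcal F_{iH}$. Parts (a) and (b) of Lemma A.1 give, for $j\le i$,

$$\sum_iE|D_i|\le C\sqrt{nh},\qquad|E(D_i\mid\mathcal F_{(j-1)H})|\le\frac{h\log^CT}{(i-j+1)\sqrt{nh}}.$$

It follows that $E(\sum_iP_i)^2$ and $E\sum_iP_i^2$ are both $\widetilde O(h)$. Part (a) also gives $\sum_iEd_i^4=\widetilde O\{1/(nh)\}\to0$.

In $\sum_iD_i^2$, the products with $t\ne t'$ have total $L^1$ norm $\widetilde O(h^{1/2})$, by Lemma A.1(a) and (A.7). Restoring the discarded squares adds $O_p(1/\tau)$. Now apply Lemma A.1(c) to the centered function $h^{-1}\Psi_t^2-\omega\,E\overline\zeta_t^{\,2}\int K_1^2$, whose expected squared integral is $\widetilde O(1/h)$. We obtain

$$\sum_id_i^2=\frac Nn\,\sigma^2\int K_1^2+o_p(1).$$

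*The limit.* By Lemma A.2, this quadratic variation converges in distribution to $V=\mathcal L\sigma^2\int K_1^2$, a functional of $B$. We finish with the product argument of McLeish (1974). Wang (2014) gives general limit theorems of this type.

Fix $A>0$, $\lambda\in\mathbb R$, and a step function $\nu$ on $[0,1]$. Let $d_i^A=d_i1\{\sum_{j<i}d_j^2\le A\}$. Let $g_i$ be the sum of $n^{-1}\nu(j/T)\eta_j$ over the $j\le T$ in period $i$. Then $\sum_ig_i^2\to s^2:=E\eta_t^2\int\nu^2$ in probability. Fourth moments give $\max_i|g_i|=\widetilde O(n^{-1/2})$, so $\sum_i|d_ig_i|=\widetilde O(\sqrt h)\to0$.

The martingale differences $y_i=\lambda d_i^A+g_i$ therefore satisfy $E\max_iy_i^2\to0$ and

$$\sum_iy_i^2=\lambda^2\min\Big(A,\frac Nn\sigma^2\int K_1^2\Big)+s^2+o_p(1).$$

Stop this sequence once its sum of squares exceeds $\lambda^2A+s^2+1$. With probability tending to 1, this changes nothing. The product $\prod_j(1+\mathrm iy_j)$ then has mean 1 and is bounded in $L^2$. It equals $\exp\{\mathrm i\sum_jy_j+\frac12\sum_jy_j^2+o_p(1)\}$.

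The sums $\sum_id_i^A$ are tight. For any subsequential limit $(M_A,B,\mathcal L)$ of $(\sum_id_i^A,B_T,N/n)$, we conclude that

$$E\exp\Big\{\mathrm i\lambda M_A+\tfrac12\lambda^2\min(A,V)+\mathrm i\!\int\nu\,dB\Big\}=e^{-s^2/2}=E\exp\Big(\mathrm i\!\int\nu\,dB\Big).$$

Since $\nu$ is arbitrary, $E(e^{\mathrm i\lambda M_A}\mid B)=\exp\{-\lambda^2\min(A,V)/2\}$. Letting $A\to\infty$ gives $(\sum_id_i,N/n)\Rightarrow(\sqrt VZ,\mathcal L)$, where $Z$ is standard normal and independent of $B$. Divide by $\sqrt{N/n}$. ∎

We now complete the proof of the theorem. Move $\Pi m$ into the error, so that $m=m_0$. This adds a bounded multiple of $\Delta^kX_t$ to $e_t$, and it preserves assumption 3 and $\sigma_*$. All bounds below are uniform in the constants of assumptions 3 and 4.

*The estimated filter.* We have $\|W_t\|_4\le C\sqrt\tau$ and $\|W_t-W_t^{[\ell]}\|_4\le C\sqrt{\tau/\ell}$ for $\ell\ge\ell_0$. So Lemma A.3 applies to both $W_t$ and $W_tW_t'$. Put

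$$\overline w=E(\pi_tW_t)/E\pi_t,\qquad\Gamma=E(\pi_tW_tW_t')/E\pi_t.$$

Lemma A.3 and the bound on $\sup|r|$ give $\widehat\Gamma-\Gamma=\widetilde O(n^{-1/4})$.

Let $\alpha$ solve the problem of step 2 with $\Gamma$ in place of $\widehat\Gamma$. It is proportional to $(\Gamma+\tau^{-1}\mathrm{Id})^{-1}\mathbf c$, and the eigenvalues of $\Gamma+\tau^{-1}\mathrm{Id}$ lie in $[1/\tau,C\tau]$. Hence

$$\widehat\alpha-\alpha=\widetilde O(n^{-1/4}).$$

Comparison with the feasible vector $\mathbf c/|\mathbf c|^2$ gives $\alpha'\Gamma\alpha\le C$ and $|\alpha|^2\le C\tau$. In particular, $\|\alpha'W_t\|_4\le C\tau$. The first-order condition for the intercept $\alpha_1$ gives $\alpha'\overline w=-\alpha_1/\tau\to0$.

Put $\varepsilon_t=\alpha'(W_t-\overline w)$ and $\sigma_T^2=E\pi_t^2\varepsilon_t^2$. Markov's inequality gives $\Pr(\pi_t<1)\le C\tau^4/R^4=C\tau^{-8}$, so $E(1-\pi_t)(\alpha'W_t)^2\le C\tau^{-2}$. Therefore

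$$\sigma_T^2=\alpha'\Gamma\alpha+o(1)=E(\alpha'W_t)^2+o(1)\ge\sigma_*^2+o(1),\qquad\widehat\sigma^2=\sigma_T^2+o_p(1). \tag{A.9}$$

In part (a), compare $\alpha$ with any fixed vector that is feasible in (3). Moving $\Pi m$ into the error changes that vector's coefficients on the increments by bounded amounts, so its penalty tends to 0. Thus $\limsup\sigma_T^2\le\sigma_*^2$, and $\sigma_T^2\to\sigma_*^2$.

*The effect of the preliminary estimator.* Consider the vector

$$\mathbf Q=\Big((Nh)^{-1}\sum_t\pi_tK(z_t)\mathbf z_t\,r(X_{t+j})\Big)_{0<|j|\le\tau}.$$

The contribution of $r_2$ is $\widetilde O(n^{-1/2})$.

Write $r_1=\widetilde\phi'\beta$, where $\widetilde\phi$ is an orthonormal basis of the cellwise affine functions on $I$. Then $|\beta|=\widetilde O(n^{-3/8})$. Stack the nonrandom functions of $\mathbf X_t$ given by $h^{-1}\pi_tK(z_t)\mathbf z_t\widetilde\phi(X_{t+j})'$. The result $f$ is regular, with $\|f\|_*=\widetilde O(h^{-1/2}n^{1/8})$. By Lemma A.3, replacing its average by $\mu(f,1)$ changes $\mathbf Q$ by $\widetilde O\{(nh)^{-1/2}n^{-1/4}\}$.

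For $j\ne0$, the density of $X_{t+j}-X_t$ is bounded. So $\mu(f,1)\beta=\int_I\kappa r_1$ for a nonrandom $\kappa$ with $O(\tau)$ uniformly bounded entries. Lemma A.5 now gives

$$\mathbf Q=\widetilde O\{n^{-1/2}+(nh)^{-1/2}n^{-1/4}\}. \tag{A.10}$$

The same argument applies with $\omega(X_t)$ in place of $h^{-1}K(z_t)\mathbf z_t$. In that case it covers $j=0$ as well, because $\omega$ is bounded. Together with Lemma A.3 for $W_t$, it shows that $\widehat w-\overline w=\widetilde O(n^{-1/2})$.

*The final smoothing step.* Because $\widehat\alpha'\mathbf c=1$, the term $r(X_t)$ cancels from $\widehat Y_t$. We are left with

$$\widehat Y_t=m(X_t)+\varepsilon_t+(\widehat\alpha-\alpha)'(W_t-\overline w)-\sum_{0<|j|\le\tau}\widehat a_jr(X_{t+j})-\widehat\alpha'(\widehat w-\overline w), \tag{A.11}$$

where $\sum_j\widehat a_j^2\le C|\widehat\alpha|^2$.

By Lemma A.3, $(Nh)^{-1}\sum_t\pi_tK(z_t)\mathbf z_t\mathbf z_t'\to\mathbf M$ in probability, and

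$$(Nh)^{-1}\sum_t\pi_tK(z_t)\mathbf z_t(W_t-\overline w)'=\widetilde O\{(nh)^{-1/2}\}.$$

Combined with (A.10), this shows that the last three terms of (A.11) contribute $o_p\{(nh)^{-1/2}\}$ to $\widetilde m(x)$.

For the first term, write $m(x+hz)$ as its Taylor polynomial of degree $p$ plus $h^q$ times a bounded Lipschitz function of $z\in[-1,1]$. The local fit and the kernel $K^*$ both reproduce the polynomial exactly. Applying Lemma A.3 to the rest shows that the first term contributes $\overline m(x)+o_p(h^q)$. By assumption 5, $h^q=O\{(nh)^{-1/2}\}$.

For the second term, pass to a subsequence along which $\sigma_T\to\sigma$. By Lemma A.6, each entry of $(Nh)^{-1/2}\sum_t\pi_tK(z_t)\mathbf z_t\varepsilon_t$ is $O_p(1)$. Hence

$$\sqrt{Nh}\,\{\widetilde m(x)-\overline m(x)\}=(Nh)^{-1/2}\sum_tK^*(z_t)\pi_t\varepsilon_t+o_p(1)\Rightarrow\mathcal N\Big(0,\sigma^2\int K^{*2}\Big).$$

With Lemma A.2 and (A.9), this proves both parts. ∎

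*Proof of Corollary 1.* Apply Lemma A.3 to the sums in the least squares normal equations, with $Z_t=1$ and $Z_t=u_t$. Since $Eu_t=0$, it gives $\widehat A(x)-\Pi m(x)=\widetilde O(n^{-1/2})=o_p\{(nh)^{-1/2}\}$. The kernel $K^*$ reproduces affine functions, and the result follows. ∎

### Proof of Theorem 3

Let $\varepsilon_t^*$ be the element of smallest norm in the $L^2$ closure of the variables $\alpha'W_t$ with $\alpha'\mathbf c=1$ and $\tau$ arbitrary. Then $E\varepsilon_t^{*2}=\sigma_*^2$. Within that closure, $\varepsilon_t^*$ is characterized by the projection equations

$$E\varepsilon_t^*=0,\qquad E\varepsilon_t^*v_{t+j}=0,\qquad E\varepsilon_t^*e_{t+j}=\sigma_*^2c_j\qquad(j\in\mathbb Z), \tag{A.12}$$

where $c_j=0$ outside $0\le j\le k$. These definitions also make sense for $k=0$.

*Lemma A.7.* If $\Delta^{k-1}u_t$ is a square integrable shift, then the orders $k$ and $k-1$ give the same $\varepsilon_t^*$ and the same $\sigma_*$.

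*Proof of Lemma A.7.* Let $\varepsilon_t^*$ correspond to order $k$, and let $c_j^\dagger$ be the coefficients of $\Delta^{k-1}$. By (A.12), $E(\varepsilon_t^*\Delta^{k-1}u_{t+j})-\sigma_*^2c_j^\dagger$ has zero first difference in $j$. It tends to 0 as $j\to\infty$, because distant values of square integrable shifts are asymptotically uncorrelated. So it vanishes for all $j$.

Thus $\varepsilon_t^*$ satisfies the projection equations of order $k-1$. It also lies in the closure for that order, which contains the closure for order $k$. ∎

*The likelihood.* By Lemma A.7, we may use (A.12) with $k_0$ in place of $k$. The variables involved are jointly Gaussian, so $\{\varepsilon_t^*\}$ is independent of the whole regressor process $X$. For $t\ge1$, the function $t'\mapsto E\varepsilon_t^*u_{t'}-\sigma_*^21\{t'=t\}$ has zero $k_0$th difference and vanishes at the $k_0$ initial times. Hence

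$$E\varepsilon_t^*u_{t'}=\sigma_*^21\{t=t'\}\qquad(t,t'\ge1). \tag{A.13}$$

Put

$$s_t=(nh)^{-1/2}g(z_t),\qquad S=\sigma_*^{-2}\sum_{t=1}^Ts_t\varepsilon_t^*,\qquad\mathcal I=\operatorname{var}(S\mid X).$$

Tilt the law of $\{\xi_t\}$ by $\exp(\theta S-\theta^2\mathcal I/2)$. This leaves the law of $X$ unchanged. By (A.13), it shifts the conditional Gaussian law of $(u_t)_{t=1}^T$ by $(\theta s_t)_{t=1}^T$. So it produces exactly the law of the data under $m^\theta$. It suffices to prove the lower bound in the larger experiment in which all of $\{\xi_t\}$ is observed.

*The information.* We claim that

$$\mathcal I=\sigma_*^{-2}\frac Nn\int g^2+o_p(1). \tag{A.14}$$

Replace $X$ by $X^\circ$. By Lemma A.1(a) and boundedness of the densities, the sum of $E|s_t|$ over $t<n$ and $t>T-\tau$ is $O(\sqrt h)$. Dropping these terms changes $\sqrt{\mathcal I}$ by $o_p(1)$.

The linear process $\varepsilon_t^*$ has an integrable spectral density $f_*$, and now

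$$\mathcal I=\frac1{2\pi\sigma_*^4}\int_{-\pi}^\pi\Big|\sum_ts_te^{\mathrm it\lambda}\Big|^2f_*(\lambda)\,d\lambda.$$

Since $\int g=0$, inequality (A.1) applies to $\Psi(a)=g\{(a-x)/h\}$ with $\ell=\ell_0$. Here $V_0\le Ch$, $V_j\le Ch^2$ for $j\ge1$, and $\vartheta_j\le Ch\sqrt{\ell_0}/j$. It follows that $\sup_\lambda E|\sum_ts_te^{\mathrm it\lambda}|^2\le C$.

Replacing $f_*$ by a trigonometric polynomial within $\epsilon$ of it in $L^1$ therefore changes $\mathcal I$ by at most $C\epsilon$ in mean. For each fixed $j\ge1$, Lemma A.1(a) gives $E\sum_t|s_ts_{t+j}|\le Ch$. Lemma A.3 gives $\sum_ts_t^2=(N/n)\int g^2+o_p(1)$. Letting $\epsilon\to0$ proves (A.14).

*The bound.* The coefficients of $\Pi g\{(\cdot-x)/h\}$ are $O(h)$. Hence

$$\overline m^{\,\theta}(x)=\overline m(x)+\theta(nh)^{-1/2}\kappa_T,\qquad\kappa_T\to\int K^*g.$$

Give $\theta$ the prior $\mathcal N(0,A)$. Its posterior is normal with variance $(\mathcal I+1/A)^{-1}$, and the posterior expected loss is minimized by the posterior mean. The Bayes risk is therefore

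$$E\,\mathcal C\Big\{\kappa_T(N/n)^{1/2}(\mathcal I+1/A)^{-1/2}Z\Big\},$$

with $Z$ standard normal and independent of $X$.

The maximal risk over $|\theta|\le A$ is at least this quantity minus $\Pr(|Z|>\sqrt A)\sup\mathcal C$. Let $T\to\infty$, using (A.14) and Lemma A.2, and then let $A\to\infty$. The lower bound becomes

$$E\,\mathcal C\Big\{\sigma_*Z\int K^*g\Big/\Big(\int g^2\Big)^{1/2}\Big\}.$$

The admissible functions $g$ are dense in $L^2(\mathbb R)$, so the supremum over $g$ gives the inequality in (a). Theorem 2(a) applies along every bounded sequence $\theta_T$, which gives equality for $\widetilde m(x)$.

For (b), take $g(0)\ne0$ and repeat the argument with the estimand $m_0^\theta(x)$. Then $\kappa_T\to g(0)$. With $\mathcal C(z)=\min(|z|,1)$ and $A$ large, the lower bound is positive. Since $\sqrt{Nh}=O_p(T^{q/(4q+2)})$, part (b) follows. ∎
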